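# Designing Contamination-Invariant Transformers using Token Reweighting: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust attention mechanisms down-weight some tokens so that contaminated ones will not affect the rest of the network. We determine how much weight must be removed to guarantee this end to end. Consider any transformer with $L$ layers, $N$ tokens and value dimension $d$, with no bound on its parameters or Lipschitz constants. We require that replacing any $m$ tokens, without knowledge of the defender's coins, change the joint law of all hidden states at the other positions by at most $\delta$ in total variation. We give a randomized rule that achieves this and whose outputs, with high probability, are *exactly* those of attention with total weight $\widetilde O(\sqrt{LdmN/\delta})$ removed per query. It applies to discrete and continuous tokens, and for a fixed architecture it uses $\widetilde O(N^2/m)$ operations in expectation. For finite vocabularies, a second rule, which is not efficient, removes only $\widetilde O(\sqrt{dmN/\delta})$, with depth and vocabulary size entering through logarithms. Finally, one softmax layer on a binary vocabulary forces the removal of $\widetilde\Omega(\min\{N,\sqrt{dmN/\delta}\})$. This settles the worst-case cost, up to logarithmic factors, for finite vocabularies at any depth and for arbitrary tokens at polylogarithmic depth.

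## 1 Introduction

A self-attention head is a Nadaraya–Watson estimator, built from kernel density estimators. Han, Ren, Nguyen, Nguyen, Ghosh and Ho [1] used this view to propose a general defense against contaminated tokens: keep the architecture, add no parameters, and reweight the tokens inside each head. Their weights come from robust kernel density estimation or from median-of-means blocks, and they improve robustness on text, images and time series. Their error bound, however, concerns a single density estimator. It does not control the hidden states of a deep network, in which later layers can amplify a small change without limit.

We ask whether token reweighting can protect an entire transformer, and at what cost. Two requirements compete. The states of the uncontaminated tokens should not depend on the contaminated ones, and each head should retain almost all of its context. We measure the second requirement by the *budget* $t$, the total weight that a query removes from $N$ unit weights. Our results are the following, with logarithmic factors suppressed.

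| Setting | Budget | Result |
|---|---|---|
| Any transformer, any token set | $\sqrt{LdmN/\delta}$ suffices, efficiently | Theorem 1 |
| Any transformer, finite vocabulary | $\sqrt{dmN/\delta}$ suffices | Theorem 2 |
| A specific softmax layer, binary vocabulary | $\min\{N,\sqrt{dmN/\delta}\}$ is necessary | Theorem 3 |

For example, fix the architecture and $\delta$, and let an attacker replace $N^{0.9}$ tokens. Theorem 1 evaluates the network in $\widetilde O(N^{1.1})$ operations and removes a fraction $\widetilde O(N^{-0.05})$ of the weight in each query. With probability $1-\delta$, the attack leaves every hidden state of every other token exactly unchanged.

The main difficulty is exactness. The output of a head must not depend on the contaminated tokens, yet it must be a weighted average of the actual values, with the same weights in all $d$ coordinates. The values may be unbounded or lie near subspaces, so an error bound in a fixed norm does not suffice.

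**Related Work on Robust Transformers:** Later robust attention mechanisms use iteratively reweighted least squares [2] or robust principal components [3]. Their end-to-end robustness is established empirically. Lipschitz analysis [4] and network verification [5] give bounds that depend on the parameters or on the input. Randomized ablation [6] protects any network against $m$ substitutions, but to certify total variation $\delta$ it retains only $O(\delta N/m)$ tokens. Our first rule obtains invariance by the same subsampling argument. What it adds is that its outputs are attention outputs over nearly the whole context. Noise addition has also been used for certification [7] and inside private attention layers [8]. To our knowledge, no earlier method gives end-to-end invariance for all transformers with a budget $o(N)$.

**Other Theoretical Frameworks for Stability:** Our target sets are variants of zonoid trimmed regions [9]. The closest accuracy guarantee is that of Afzali, Ashtiani and Smith [10]. For one black-box query with a finite range in $\mathbb R^d$, they privately return a convex combination of its values after about $d^{2.5}/\varepsilon$ deletions. The outputs of one attention head have total dimension $Nd$, so a direct application is vacuous here.

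Our second rule builds on private multiplicative weights [11], individual and target charging [12, 13], and the billboard argument [14]. Its scalar component is an online, second-moment counterpart of the relative-error mechanism of Ghazi et al. [15]; see also [16] for a variance-adaptive mechanism. The geometric arguments draw on barycentric spanners [17], leverage-score reweighting [18], chains of ridge approximations [19], and the entropy method of Bourgain, Lindenstrauss and Milman [20]. The lower bound adapts reconstruction attacks [21, 22].

## 2 Robust Self-Attention from a Trimmed-Sum Perspective

An input is a sequence $x\in\mathcal V^N$ over a token set $\mathcal V$. The initial state $z_i^0$ is a function of $(i,x_i)$. Each of the $L$ layers has $H$ heads. A head has a kernel $\kappa(z,z')\ge0$ with $\kappa(z,z)>0$, and a value map $v(z)\in\mathbb R^d$. Given incoming states $z_1,\dots,z_N$ and weights $\omega_{ij}$, it outputs

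$$
\widehat h_i=\frac{\sum_{j\in[N]}\omega_{ij}\,\kappa(z_i,z_j)\,v(z_j)}{\sum_{j\in[N]}\omega_{ij}\,\kappa(z_i,z_j)}. \tag{1}
$$

Ordinary attention has $\omega\equiv1$. The next state $z_i^\ell$ is an arbitrary function of $z_i^{\ell-1}$ and the $H$ outputs at position $i$. States may record their positions, so the model covers softmax attention, masks, positional encodings, layer normalization and feed-forward blocks. Eq. (1) is the weighted attention of [1] with equal joint and marginal weights.

A *rule* is a randomized procedure that, given $x$, supplies the head outputs layer by layer. The states are then updated by the network's own maps.

**Definition 1.** A rule is *$(t,\beta)$-faithful* if, for every input, with probability at least $1-\beta$ all of its outputs have the form (1) with

$$
\omega_{ij}\in[0,1],\qquad \omega_{ii}=1,\qquad \sum_j(1-\omega_{ij})\le t .
$$

The weights may vary with the layer and the head. A rule is *$(m,\delta)$-invariant* if, whenever $x$ and $x'$ agree outside a set $\mathcal O$ of at most $m$ positions, the laws of $(z_i^\ell)_{i\notin\mathcal O,\,\ell\le L}$ under $x$ and $x'$ are within total variation distance $\delta$.

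Throughout, $N\ge8$, $1\le m\le N$ and $0<\beta\le\delta\le1/12$. The letters $C,c$ denote positive absolute constants. A budget $t\ge N$ is trivial, since each token can attend only to itself.

Faithfulness is a backward error guarantee, and it implies forward bounds when attention is diffuse. If the kernel values in a row are within a factor $\Gamma$ of one another, the removed attention mass is at most $\Gamma t/N$. In every norm, $\widehat h_i$ is then within $\Gamma t/N$ times the diameter of the values from ordinary attention on the same states.

**Attention as a Trimmed Sum.** For $g_1,\dots,g_N\in\mathbb R^D$, define

$$
\mathcal Z_t(g)=\Big\{\sum_j\omega_jg_j:\ \omega\in[0,1]^N,\ \sum_j(1-\omega_j)\le t\Big\}.
$$

For the query at position $i$, take $D=d+1$, $g_i=0$, and $g_j=\kappa(z_i,z_j)\,(v(z_j),1)$ for $j\ne i$. Given $y=(y',y'')\in\mathbb R^d\times\mathbb R$, output

$$
\widehat h_i=\frac{\kappa(z_i,z_i)v(z_i)+y'}{\kappa(z_i,z_i)+\max\{y'',0\}}. \tag{2}
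$$

If $y\in\mathcal Z_t(g)$, this has the form (1) with budget $t$. The weights can even be taken in $\{0,1\}$ apart from $d+2$ entries: fix $y$ and $\sum_j\omega_j$, and choose a vertex of the resulting section of the cube.

## 3 Invariant Transformers that Employ Token Reweighting

Both rules split the vectors $g_j$ into pieces in which no token has high leverage. The error in estimating the sum of such a piece can be absorbed by a small change in its weights. Given numbers $w_j^k\in[0,1]$ for $0\le k<k_*$, put

$$
r_j^0=1,\qquad r_j^{k+1}=(1-w_j^k)r_j^k,\qquad \tilde g_j^k=w_j^kr_j^kg_j. \tag{3}
$$

**Lemma 1.** *Suppose that $r_j^k\ne0$ for at most $n_k$ indices, for each $k\le k_*$. Suppose also that $s_k=\sum_j(1+\xi_j^k)\tilde g_j^k$ with $|\xi_j^k|\le\alpha_k\le1$ for $k<k_*$. Then*

$$
\sum_{k<k_*}\frac{s_k}{1+\alpha_k}\in\mathcal Z_t(g),\qquad t=n_{k_*}+2\sum_{k<k_*}\alpha_kn_k .
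$$

*Proof.* Take $\omega_j=\sum_kw_j^kr_j^k(1+\xi_j^k)/(1+\alpha_k)$. Each ratio lies in $[0,1]$ and is at least $1-2\alpha_k$. Since $\sum_kw_j^kr_j^k=1-r_j^{k_*}$, we have $\omega_j\in[0,1]$ and $1-\omega_j\le r_j^{k_*}+2\sum_k\alpha_kr_j^k$. Sum over $j$. ∎

### 3.1 Invariance for Arbitrary Tokens via Random Blocks

A *block* is a random subset of $[N]$ containing each index independently with probability $p$. The rescaled sum over one block need not lie in $\mathcal Z_t(g)$, because it gives weight $1/p$ to any outlier that it contains. Algorithm 1 instead starts from tiny weights, and raises them only while their estimated leverage remains small. A few sampled tokens, the *anchors*, are held at weight $1/2$. Their slack absorbs the residual error in degenerate directions.

---

**Algorithm 1: Procedure for Computing a Trimmed Sum from Random Blocks**

**Input:** $g_1,\dots,g_N\in\mathbb R^D$, rate $p$, confidence parameter $\lambda$. Set $T=\lceil2\log_2N\rceil$ and $\gamma=N^{-3}$. All blocks are independent.

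1. Draw a block. Choose linearly independent anchors among its vectors such that every vector in the block is a combination of them with coefficients in $[-2,2]$. Call $j\in[N]$ *covered* if $g_j$ is such a combination.
2. Use the anchors as the standard basis $(e_b)$ of their span. Replace $g_j$ by $0$ if $j$ is an anchor or is not covered. Set $y=\frac12\sum_be_b$ and $r_j=1$.
3. For $k=0,1,\dots$, as long as $R=2^{-k}N/(32TD)$ is at least $10\lambda/p$:
   - (a) Set $w_j=2^{-T}$. Below, $\tilde g_j$ denotes the current value of $w_jr_jg_j$.
   - (b) Repeat $T$ times: draw a block $I$, form $\widehat\Sigma=\gamma\,\mathrm{Id}+p^{-1}\sum_{j\in I}\tilde g_j\tilde g_j^\top$, and double $w_j$ for every $j$ with $\tilde g_j^\top\widehat\Sigma^{-1}\tilde g_j\le1/(8R)$.
   - (c) Draw a block $I$. With $\alpha=2\sqrt{\lambda/(pR)}$, add $\frac1{(1+\alpha)p}\sum_{j\in I}\tilde g_j$ to $y$. Replace $r_j$ by $(1-w_j)r_j$.
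4. Return $y$ in the original coordinates.

---

The blocks can be drawn in advance, and $w_j,r_j$ need only be maintained for indices in their union.

**Proposition 1.** *Let $g_1,\dots,g_N\in\mathbb R^D$ be arbitrary, let $p,\eta\in(0,1)$, and put $\lambda=\log(4N^2/\eta)$. Assume $TD\lambda/p\le N$. Algorithm 1 reads only the vectors in at most $T^2$ blocks. With probability at least $1-\eta$, it returns a point of $\mathcal Z_t(g)$ with*

$$
t=C\sqrt{TD\lambda N/p}.
$$

*If the union of the blocks has $n$ elements, it uses $(n+1)\operatorname{poly}(D,\log N)$ real arithmetic operations.*

The proof is in Appendix A.

**Theorem 1.** *Every transformer, over any token set, has a rule that is $(m,\delta)$-invariant and $(t,\beta)$-faithful with*

$$
t=C\sqrt{\frac{LdmN}{\delta}}\;\log^2\frac{LHN}{\beta}.
$$

*If the rule is run with the same coins on two fixed inputs that differ in at most $m$ positions, then with probability at least $1-\delta$ all states at the other positions coincide. It uses*

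$$
HN\,(L+\delta N/m)\operatorname{poly}(d,\log N)
$$

*real arithmetic operations and evaluations of the network's maps in expectation.*

*Proof.* Take $p=\delta/(mLT^2)$ and $\eta=\beta/(LHN)$. If $TD\lambda/p>N$, the claimed budget is trivial. Otherwise, draw $T^2$ fresh blocks for each layer, and share them among all its heads and queries. Compute each output by Algorithm 1 and Eq. (2).

Conditionally on the earlier layers, the vectors of each query are fixed and independent of the new blocks. Proposition 1 and a union bound over the $LHN$ queries give faithfulness.

With probability at least $1-mLT^2p=1-\delta$, no block meets $\mathcal O$. The output at position $i$ depends only on the state at $i$ and the states in the blocks. On this event, induction on the layer shows that the two runs agree outside $\mathcal O$.

Finally, the blocks of one layer contain at most $T^2pN=\delta N/(mL)$ indices in expectation, which gives the operation count. ∎

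**Limitations.** Later queries depend on earlier blocks, so this proof needs fresh blocks in every layer. That is the source of the factor $\sqrt L$, which we next remove for finite vocabularies.

### 3.2 Removing the Cost of Depth via a Shared Density

Let $\mathcal X=[N]\times\mathcal V$ and $M=|\mathcal X|$, and identify an input with the set of pairs $(j,x_j)$. We maintain a single weight function on $\mathcal X$ across all layers, and revise it only when a randomized test finds it inaccurate.

**Proposition 2.** *Let $2\le|\mathcal V|<\infty$. Suppose that $K$ queries $g:\mathcal X\to\mathbb R^D$ are chosen adaptively by a strategy that sees only the earlier answers. There is a mechanism with the following properties.*

1. *For inputs differing in at most $m$ positions, the laws of the whole interaction are within total variation distance $\delta$.*
2. *With probability at least $1-\beta$, every answer lies in $\mathcal Z_t\big((g(j,x_j))_{j\in[N]}\big)$, where $t=C\sqrt{DmN/\delta}\,\log^2(KM/\beta)$.*

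The proof is in Appendix B.

**Theorem 2.** *Every transformer with $2\le|\mathcal V|<\infty$ has a rule that is $(m,\delta)$-invariant and $(t,\beta)$-faithful with*

$$
t=C\sqrt{\frac{dmN}{\delta}}\;\log^2\frac{LHN|\mathcal V|}{\beta}.
$$

*Proof.* Maintain a state $z_a$ for every $a\in\mathcal X$, whether or not $a$ occurs in the input. This table initially does not depend on $x$. In each layer, for each head and each $a$, submit the query

$$
g(b)=\kappa(z_a,z_b)\,(v(z_b),1)\,\mathbf 1\{a\text{ and }b\text{ have different positions}\}.
$$

Convert the answers to head outputs by Eq. (2), and update the table. There are $K=LHM$ queries, each determined by earlier answers.

At position $i$, the rule returns the outputs computed for $(i,x_i)$. By induction, the actual state at $i$ is $z_{(i,x_i)}$, so part 2 of Proposition 2 gives faithfulness. For two inputs agreeing outside $\mathcal O$, the states outside $\mathcal O$ are the same function of the interaction. Part 1 gives invariance. ∎

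### 3.3 Incorporating the Rules into Transformers

**Computational Efficiency.** The first rule never computes the $N^2$ weights in Eq. (1). It computes outputs for which such weights exist, which is why it can be faster than ordinary attention. The second rule enumerates $M^{O(d)}$ tests per query and should be read as an existence result.

**Inference.** Suppose a prediction is read from a position that the attacker cannot replace, such as a class token. Under either rule, the probability of a correct prediction under attack is at least that of the same rule on the clean input, minus $\delta$. The attacker may know the network and the clean input.

The second rule also covers generation from such a position. Let each of $G$ generated tokens attend exactly to the earlier generated tokens, and to the context through Proposition 2. This raises $K$ to $LH(M+G)$. The law of the entire continuation then changes by at most $\delta$, and $G$ enters the budget only through the logarithm.

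Neither theorem says that the clean prediction equals that of the unmodified network. A head that relies on a single other token may lose it. Some such loss is unavoidable, since that token could be the contaminated one.

## 4 Optimality Results

**Theorem 3.** *For all $N,d,m,\delta$ as above, there is a transformer with one layer, one softmax head, vocabulary $\{-1,1\}$, value dimension $d$ and key dimension at most $1+\log_2^2N$, for which every $(m,\delta)$-invariant, $(t,\delta)$-faithful rule has*

$$
t\ \ge\ \frac{c}{\log^2N}\,\min\Big\{N,\sqrt{\frac{dmN}{\delta}}\Big\}.
$$

*This remains true if the numerator and denominator of Eq. (1) may use different real weights, each satisfying $\sum_j|1-\omega_{ij}|\le t$.*

The proof is in Appendix C.

*Remark 1.* The example can be padded with idle layers, heads and words. Hence Theorem 2 is optimal up to its logarithmic factors, simultaneously in $d,m,N$ and $\delta$. The same holds for Theorem 1 when $L$ is polylogarithmic in $N$. At contamination rate $m/N$, the fraction of weight that must be removed is of order $\min\{1,\sqrt{dm/(\delta N)}\}$, up to these factors.

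*Remark 2.* The last sentence of Theorem 3 covers the separate joint and marginal weights of [1]. The theorem also shows that randomness is necessary. A deterministic rule that is invariant and faithful for some $\delta<1$ is so for every $\delta>0$. On the network for $\delta=1/(12N)$, it therefore needs $t\ge cN/\log^2N$, even when $m=1$.

## 5 Conclusion and Future Work

Token reweighting can make any transformer invariant to substitutions, regardless of its parameters. For finite vocabularies, and for arbitrary tokens at polylogarithmic depth, the worst-case budget is $\min\{N,\sqrt{dmN/\delta}\}$ up to logarithmic factors. Our bounds are informative for long contexts; we have not optimized the constants or run experiments. They do not cover attacks that perturb every token.

Two questions remain open. We do not know whether a polynomial dependence on depth is necessary for infinite token sets, or whether the budget of Theorem 2 can be attained in time polynomial in $d$.

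# Supplementary Material

## A Details on Trimmed Sums from Random Blocks

We use two published results.

- **Barycentric spanners [17].** Any $n$ vectors in $\mathbb R^D$ contain a basis of their span in which all of them have coordinates in $[-2,2]$. Such a basis can be found with $(n+1)\operatorname{poly}(D)$ arithmetic operations.
- **Bernstein's inequality [23].** Let $X_j$ be independent centered symmetric matrices of order at most $D$, with $\|X_j\|\le b$ and $\|\sum_j\mathbb EX_j^2\|\le\nu$. Then
$$
\Pr\Big(\Big\|\sum_jX_j\Big\|>s\Big)\le2D\exp\Big(-\frac{s^2}{2\nu+2bs/3}\Big).
$$

*Proof of Proposition 1.* Let $k_*$ be the number of stages in step 3, and put $n_k=2^{-k}N$. An executed stage has $n_k\ge320$, so $k_*\le\log_2N\le T/2$. The number of blocks is therefore $1+k_*(T+1)\le T^2$. The operation count follows from the spanner algorithm and elementary linear algebra.

**Anchors.** There are at most $(N+1)^D\le e^{D\lambda}$ possible anchor sets. Each determines a set of uncovered indices, and the first block avoids the uncovered set of the anchors that it selects. A block avoids a fixed set of size $s$ with probability at most $e^{-ps}$. Hence, except with probability $e^{-\lambda}$, at most $(D+1)\lambda/p$ indices are uncovered.

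Condition on the first block. Until the last paragraph, $g_j$ denotes the modified vector of step 2, so $\|g_j\|^2\le4D$.

**Leverage.** Fix a stage and condition on everything before it. For the current weights, define

$$
\Sigma=\gamma\,\mathrm{Id}+\sum_{j\in[N]}\tilde g_j\tilde g_j^\top,\qquad \tau_j=\tilde g_j^\top\Sigma^{-1}\tilde g_j .
$$

We always have $\sum_j\tau_j\le D$. We show inductively that $\tau_j\le1/R$ for all $j$ throughout step 3(b). Initially, $\tau_j\le4^{-T}\cdot4D/\gamma\le4D/N\le1/R$.

Suppose the bound holds before a repetition. Apply Bernstein's inequality to

$$
X_j=\big(p^{-1}\mathbf 1\{j\in I\}-1\big)\,\Sigma^{-1/2}\tilde g_j\tilde g_j^\top\Sigma^{-1/2},
$$

with $b=\nu=1/(pR)$ and $s=1/2$. Since $pR\ge10\lambda$, we obtain $\frac12\Sigma\preceq\widehat\Sigma\preceq2\Sigma$, except with probability $2De^{-3pR/28}\le2De^{-\lambda}$.

On this event, an index whose weight is doubled had $\tau_j\le1/(4R)$. The matrix $\Sigma$ can only increase, so all new leverages are at most $1/R$. An index whose weight is not doubled had $\tau_j>1/(16R)$, and there are at most $16RD$ such indices.

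An index doubled in all $T$ repetitions ends with $w_j=1$. Thus at most $16RDT=n_{k+1}$ indices have $r_j^{k+1}\ne0$.

**Absorbing the sampling error.** Use the final weights of the stage, and let $I$ be the block of step 3(c). Put

$$
\Delta=p^{-1}\sum_{j\in I}\tilde g_j-\sum_{j\in[N]}\tilde g_j .
$$

For a fixed vector $u$, let $\sigma^2=u^\top\Sigma^{-1}u$. Then $u^\top\Sigma^{-1}\Delta$ is a sum of independent centered variables, each bounded by $\sigma/(p\sqrt R)$, with total variance at most $\sigma^2/p$. Since $pR\ge10\lambda$, the scalar Bernstein inequality gives

$$
|u^\top\Sigma^{-1}\Delta|\le2\sigma\sqrt{\lambda/p},
$$

except with probability $2e^{-\lambda}$. Apply this to every $u=\tilde g_j$, for which $\sigma^2\le1/R$, and to every $u=\gamma e_b$, for which $\sigma^2\le\gamma$. Writing $\xi_j=\tilde g_j^\top\Sigma^{-1}\Delta$ and $\zeta=\gamma\Sigma^{-1}\Delta$, we get

$$
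|\xi_j|\le\alpha\le1,\qquad \|\zeta\|_\infty\le2\sqrt{\gamma\lambda/p}\le\frac1{2N}.
$$

The last step uses $\lambda/p\le R/10\le N/320$. Expanding $\Delta=\Sigma\Sigma^{-1}\Delta$ yields the exact identity

$$
p^{-1}\sum_{j\in I}\tilde g_j=\sum_{j\in[N]}(1+\xi_j)\tilde g_j+\zeta .
$$

**Assembling the weights.** Lemma 1 handles the first term of this identity across all stages, and supplies weights for the covered indices that are not anchors. Give the uncovered indices weight zero. Give anchor $b$ the weight

$$
\frac12+\sum_{k<k_*}\frac{\zeta_b^k}{1+\alpha_k}\in[0,1].
$$

These weights represent $y$ exactly in terms of the original vectors. The removed weight is at most

$$
\frac{(D+1)\lambda}p+D+n_{k_*}+2\sum_{k<k_*}\alpha_kn_k .
$$

Here $n_{k_*}<320TD\lambda/p$ and $\alpha_kn_k=2\sqrt{32TD\lambda n_k/p}$. Summing the geometric series and using $TD\lambda/p\le N$ gives the stated budget. The total failure probability is at most

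$$
\big(1+k_*(2DT+2N+2D)\big)e^{-\lambda}\le4N^2e^{-\lambda}=\eta .\qquad∎
$$

## B Details on the Shared Density

Let $P$ be the indicator function of $\{(j,x_j):j\in[N]\}\subset\mathcal X$. Write $Q[f]=\sum_aQ(a)f(a)$, and $Q(A)$ for the mass of a set $A$. By conditioning on its coins, we may take the query strategy to be deterministic.

### B.1 Tracking Scalar Tests

A *list* is a finite family of functions $f:\mathcal X\to[-1,1]$, each assigned an integer *size* $s\ge1$, with at most $M^{6s}$ functions of size $s$.

**Lemma 2.** *Suppose that each of $K$ adaptive queries specifies a list as a function of a weight function $Q:\mathcal X\to[0,\infty)$. There is a mechanism that returns a weight function for each query and satisfies part 1 of Proposition 2. With probability at least $1-\beta$, every returned $Q$ is positive on the support of $P$ and satisfies*

$$
(P-Q)[f]\le(P+Q)[f^2]+s\rho \tag{4}
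$$

*for every $f$ of size $s$ in its own list. Here $\rho\le C(m/\delta)\log^3(KM/\beta)$ does not depend on the input.*

*Proof.* Set

$$
J=\lfloor\log_2N\rfloor+1,\qquad F=\lceil2N\log M\rceil+J,\qquad \varepsilon=\frac{\delta}{8m\sqrt{J\log M}},
$$

$$
\lambda=\log\frac{2JM^6(K+F+1)}\beta,\qquad \rho=\frac{3J\lambda}\varepsilon .
$$

Each $a\in\mathcal X$ has a level, a charge and a weight $Q(a)$, initially $1$, $0$ and $1/M$.

A *pass* forms the list for the current $Q$. It goes through each function $f$, of size $s$, and each level $l\le J$. Let $f_l$ equal $f$ on level $l$ and zero elsewhere, and put

$$
S=(P-Q)[f_l]-(P+Q)[f_l^2].
$$

The test raises an alarm with probability $\psi(\varepsilon(S-1)-s\lambda)$, where $\psi(z)=1/(1+e^{-z})$.

At an alarm, multiply each $Q(a)$ by $e^{f_l(a)}$ and add $f_l(a)^2$ to its charge. Every element whose charge has reached $4\log M$ moves up one level, with its charge reset to zero and its weight reset to $1/M$. At level $J+1$, its weight is instead set to zero permanently. Then start a new pass.

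If a pass has no alarm, return $Q$. If the total number of alarms exceeds $F$, stop testing and return zero from then on. There are thus at most $K+F+1$ passes.

**Stability.** The history of alarm bits determines all queries, lists, levels and weights. Let $P'$ come from an input differing in at most $m$ positions, and let $E$ be the support of $P-P'$, so $|E|\le2m$. At a common history, the arguments of $\psi$ under the two inputs differ by a number $h$ with $|h|=\varepsilon\,|(P-P')[f_l-f_l^2]|$. Therefore

$$
|h|\le4m\varepsilon\le1,\qquad h^2\le8m\varepsilon^2\sum_{a\in E}f_l(a)^2 .
$$

The second derivative of $\log(1+e^z)$ is at most $\psi(z)$, and $\psi(z+h)\le e^{|h|}\psi(z)$. Taylor's theorem gives

$$
\mathrm{KL}\big(\mathrm{Ber}(\psi(z))\,\|\,\mathrm{Ber}(\psi(z+h))\big)\le\tfrac e2h^2\psi(z).
$$

Since $\psi(z)$ is the conditional probability of an alarm, the chain rule bounds the divergence between the two histories by $\frac e2\,\mathbb E\sum_{\text{alarms}}h^2$. On every history, each element receives total charge at most $J(4\log M+1)\le5J\log M$. The divergence is therefore at most

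$$
40e\,m^2\varepsilon^2J\log M\le2\delta^2 .
$$

Pinsker's inequality proves stability.

**Accuracy.** Call a test *wrong* if it raises an alarm when $S<1$, or raises none when $S>1+2s\lambda/\varepsilon$. Its conditional probability of being wrong is at most $e^{-s\lambda}$. The probability that any test is wrong is at most

$$
(K+F+1)\,J\sum_{s\ge1}M^{6s}e^{-s\lambda}\le\beta .
$$

Assume that none is wrong. Assign to $a$ the nonnegative potential $Q(a)-1-\log Q(a)$ if $P(a)=1$, and $Q(a)$ otherwise. Let $N_l$ count the elements with $P(a)=1$ that ever enter level $l$. The total potential brought into level $l\le J$ is at most $N_l\log M+1$, and departures can only lower the potential of that level.

Since $e^z\le1+z+z^2$ for $|z|\le1$, the multiplicative update at an alarm on level $l$ changes its potential by

$$
Q[e^{f_l}-1]-P[f_l]\le-S-P[f_l^2]\le-1-P[f_l^2].
$$

It follows that

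$$
\sum_{\text{alarms at level }l}\big(1+P[f_l^2]\big)\le N_l\log M+1 .
$$

A promotion requires charge $4\log M$, so $N_{l+1}\le N_l/2$. Thus $N_{J+1}=0$, and $Q$ stays positive on the support of $P$. There are also at most $2N\log M+J\le F$ alarms, so testing never stops.

In a pass without alarms, every score is at most $1+2s\lambda/\varepsilon\le3s\lambda/\varepsilon$. Summing over the $J$ levels proves (4). ∎

For a function $\chi$ with values in $[0,1]$, applying (4) to $\chi/2$ and to $-\chi/2$ gives, respectively,

$$
P[\chi]\le3Q[\chi]+4s\rho,\qquad Q[\chi]\le3P[\chi]+4s\rho . \tag{5}
$$

### B.2 From Scalar Tests to Exact Vector Sums

We use the reweighting theorem of Cohen et al. [18, Theorem 2]. For any matrix with $D$ columns and any positive numbers $b_a$ indexed by its rows, the rows can be multiplied by factors $w_a\in[0,1]$ so that row $a$ of the new matrix has leverage score at most $b_a$, and $\sum_{a:w_a<1}b_a\le D$.

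*Proof of Proposition 2.* If the claimed budget is at least $N$, answer zero. Otherwise, for $C$ large enough, we have $D\le N$ and $\rho\le N/4$.

**The pieces.** Given a query $g$ and a weight function $Q$, replace $g(a)$ by zero wherever $Q(a)=0$. On the good event of Lemma 2, this does not affect the actual tokens. Put

$$
n_k=4N2^{-k},\qquad R_k=\frac{n_k}{2D},\qquad \alpha_k=324\sqrt{\rho/R_k}.
$$

Let $k_*$ be the first $k$ with $R_k<324^2\rho\log_2(96D)$. In particular, $\alpha_k\le1$ for $k<k_*$.

Construct the pieces (3), now indexed by $\mathcal X$, as follows. At stage $k<k_*$, apply the reweighting theorem to the rows $\sqrt{Q(a)}\,r_a^kg(a)$ with $Q(a)>0$, using $b_a=Q(a)/R_k$. Take $w_a^k=1$ where $Q(a)=0$. Then

$$
Q(r^{k+1}\ne0)\le DR_k=n_{k+1}.
$$

Fix a stage and drop the index $k$. Let $\Sigma=\sum_aQ(a)\tilde g_a\tilde g_a^\top$. Equip the span of the $\tilde g_a$ with the inner product $\langle u,u'\rangle=R\,u^\top\Sigma^+u'$, and write $\phi_u(a)=\langle u,\tilde g_a\rangle$. The leverage bound and the definition of $\Sigma$ give

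$$
\|\tilde g_a\|\le1,\qquad \sum_aQ(a)\phi_u(a)\tilde g_a=Ru\quad\text{for every }u\text{ in the span}. \tag{6}
$$

**The list.** Let $\theta=\sqrt{\rho/R}$. Let $s$ range over the powers of two from $1$ to $s_*$, the least power of two that is at least $24D$. Let $\mathcal N_s$ consist of all sums of at most $2s$ vectors $\pm\tilde g_a/s$. For each stage, include:

- $\pm\theta\phi_u$ and $\phi_u^2/2$ for every $u=\tilde g_b$, with size $1$;
- $-\frac12\mathbf 1\{|\phi_u|>2/s\}$ for every $u\in\mathcal N_s$, with size $s$.

Also include, with size $1$, the constant $-1/2$ and the functions $\frac12\mathbf 1\{r^k\ne0\}$ for $k\le k_*$. There are at most $M$ stages and $|\mathcal N_s|\le(2M+1)^{2s}\le M^{4s}$, so at most $M^{6s}$ functions have size $s$.

Obtain $Q$ from Lemma 2 and answer

$$
y=\sum_{k<k_*}\frac1{1+\alpha_k}\sum_aQ(a)\tilde g_a^k .
$$

Part 1 of the proposition follows from the lemma. We prove part 2 on its good event. By (5), $Q(\mathcal X)\le3N+4\rho\le n_0$. Consequently, for every $k\le k_*$,

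$$
Q(r^k\ne0)\le n_k,\qquad P(r^k\ne0)\le3n_k+4\rho . \tag{7}
$$

**The error of one piece.** Put $\Delta=\sum_a(Q(a)-P(a))\tilde g_a$. For $u=\tilde g_b$, Eq. (6) gives $Q[\phi_u^2]\le R$, and then (5) gives $P[\phi_u^2]\le7R$. The tests $\pm\theta\phi_u$ therefore yield

$$
|\langle\tilde g_b,\Delta\rangle|\le8\theta R+\rho/\theta=9\theta R .
$$

Using (6) again, for every $u$ in the span,

$$
\langle u,\Delta\rangle=\frac1R\sum_bQ(b)\phi_u(b)\langle\tilde g_b,\Delta\rangle\le9\theta\,Q[|\phi_u|]. \tag{8}
$$

**Comparing absolute moments.** We claim that, for every $u$ in the span,

$$
Q[|\phi_u|]\le36\,P[|\phi_u|]. \tag{9}
$$

For $u\ne0$, normalize so that $Q[|\phi_u|]=R$. By (6), $u$ is a convex combination of the vectors $\pm\tilde g_a$. In particular, $|\phi_u|\le1$.

The average of $s$ independent draws from this convex combination has expected squared distance at most $1/s$ from $u$. Fix an average $u'$ with $\|u-u'\|^2\le1/s$. While some $a$ has $|\langle u-u',\tilde g_a\rangle|>1/s$, add $\pm\tilde g_a/s$ to $u'$, with the sign of that inner product. Each step lowers $\|u-u'\|^2$ by more than $1/s^2$, so there are at most $s$ steps. We end with $u'\in\mathcal N_s$ and $|\phi_u-\phi_{u'}|\le1/s$ everywhere. The test for $u'$ and (5) now imply

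$$
Q(|\phi_u|>3/s)\le3P(|\phi_u|>1/s)+4s\rho .
$$

For $z\in[0,1]$, with sums over our dyadic values of $s$,

$$
z\le\frac3{s_*}+\sum_s\frac3s\mathbf 1\{z>3/s\},\qquad \sum_s\frac1s\mathbf 1\{z>1/s\}\le2z .
$$

By (7), the support of $\phi_u$ has $Q$-mass at most $2DR$. There are at most $\log_2(96D)$ values of $s$. Summing the first inequality over this support against $Q$, and the second against $P$, gives

$$
R\le\frac R4+18P[|\phi_u|]+12\rho\log_2(96D)\le\frac R2+18P[|\phi_u|].
$$

This proves (9).

**Exact representation.** By (8) and (9), $\langle u,\Delta\rangle\le\alpha P[|\phi_u|]$ for all $u$. The right side is the support function of the compact convex set $\sum_{a:P(a)=1}[-\alpha,\alpha]\,\tilde g_a$. Hence $\Delta$ belongs to that set, which means that

$$
\sum_aQ(a)\tilde g_a=\sum_{a:P(a)=1}(1+\xi_a)\tilde g_a,\qquad|\xi_a|\le\alpha .
$$

Apply Lemma 1 to the actual tokens, with the support bounds in (7). The budget is at most

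$$
3n_{k_*}+4\rho+2\sum_{k<k_*}\alpha_k(3n_k+4\rho)=O\big(D\rho\log(2D)+\sqrt{D\rho N}\big).
$$

Put $t_0=\sqrt{DmN/\delta}\,\log^2(KM/\beta)$. The last expression is $O(t_0^2/N+t_0)$, which is $O(t_0)$ in the nontrivial case $t_0\le N$. ∎

## C Proof of the Lower Bound

*Proof of Theorem 3.* Set

$$
N'=\Big\lfloor\frac N{2\log_2(2N)}\Big\rfloor,\qquad B=\min\Big\{m\Big\lfloor\frac1{12\delta}\Big\rfloor,N'\Big\},\qquad d'=\min\{d,\lfloor N'/B\rfloor\}.
$$

Let $n=2^r$ be the largest power of two with $nd'B\le N'$. Since $d'B\ge\min\{dm/(24\delta),N'/2\}$,

$$
d'B\sqrt n\ge\sqrt{d'BN'/2}\ge\frac c{\log N}\min\big\{N,\sqrt{dmN/\delta}\big\}. \tag{10}
$$

**The network.** Reserve a group of $B$ positions for each pair $(a,u)\in[d']\times\{0,1\}^r$. A position $j$ in this group has key $(uu^\top,1)$ and value $x_je_a$. All other positions have key $(0,1)$ and value zero.

Among the other positions, reserve a *probe* for each $(q,s)\in\{0,1\}^r\times\{0,\dots,r\}$. The groups and the probes each occupy at most $N/2$ positions. Give probe $(q,s)$ the query vector

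$$
-2\big(qq^\top-2s\operatorname{diag}(q),\ s^2\big).
$$

Its softmax kernel against the key $(uu^\top,1)$ is $\exp(-2(u^\top q-s)^2)\in(0,1]$. The remaining queries are zero, and the layer stores the attention output in the state.

**What the probes reveal.** Whenever the rule's outputs are not faithful, replace them by ordinary attention. This changes each output law by at most $\delta$. We may thus assume that the rule is always faithful and is $(m,3\delta)$-invariant.

Let $Y_{q,s}$ and $Z_{q,s}$ be the unweighted numerator and denominator at a probe. The denominator does not depend on the input, and $\|Y_{q,s}\|_1\le Z_{q,s}$. Even with separate real weights, reweighting changes the numerator by at most $t$ in $\ell_1$ and the denominator by at most $t$.

Define $\widehat Y_{q,s}=Z_{q,s}\widehat h_{q,s}$ if $Z_{q,s}>2t$, and $\widehat Y_{q,s}=0$ otherwise. In the first case, $\|\widehat h_{q,s}\|_1\le(Z_{q,s}+t)/(Z_{q,s}-t)\le3$. In both cases,

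$$
\|\widehat Y_{q,s}-Y_{q,s}\|_1\le4t .
$$

The matrix $(e^{-2(s-s')^2})_{0\le s,s'\le r}$ has unit diagonal and off-diagonal row sums below $1/2$. There are therefore coefficients $|b_s|\le2$ with $\sum_sb_se^{-2(s-s')^2}=(-1)^{s'}$ for every $s'\in\{0,\dots,r\}$.

Fill each group $(a,u)$ with an independent uniform sign $\sigma_{a,u}$, and fix all other tokens. The vector $F_q=\sum_sb_sY_{q,s}$ has coordinates

$$
F_{q,a}=B\sum_u\sigma_{a,u}(-1)^{u^\top q},\qquad a\in[d'].
$$

The probe outputs determine $\widehat F_q=\sum_sb_s\widehat Y_{q,s}$, which satisfies $\|\widehat F_q-F_q\|_1\le8(r+1)t$. Let $\chi_{q,a}\in\{-1,1\}$ be the sign of $\widehat F_{q,a}$.

**Faithfulness forces correlation.** A sum $X$ of $n$ independent signs has $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{n/3}$. Also, $\chi_{q,a}F_{q,a}\ge|F_{q,a}|-2|\widehat F_{q,a}-F_{q,a}|$. Hence

$$
\mathbb E\sum_{q,a}\chi_{q,a}F_{q,a}\ge\frac{d'Bn^{3/2}}{\sqrt3}-16n(r+1)t . \tag{11}
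$$

**Invariance limits correlation.** Put $W_{a,u}=\sum_q\chi_{q,a}(-1)^{u^\top q}$. By the definition of $F$ and Parseval's identity,

$$
\sum_{q,a}\chi_{q,a}F_{q,a}=B\sum_{a,u}\sigma_{a,u}W_{a,u},\qquad \sum_{a,u}W_{a,u}^2=d'n^2 .
$$

Let $\mu_\pm$ be the laws of the probe outputs given $\sigma_{a,u}=\pm1$. A group can be flipped in at most $1/(12\delta)$ steps of at most $m$ substitutions, none of which touches a probe. Thus $\mu_+$ and $\mu_-$ are within total variation distance $1/4$. By Cauchy–Schwarz,

$$
\mathbb E[\sigma_{a,u}W_{a,u}]\le\frac12\Big(\int d|\mu_+-\mu_-|\Big)^{1/2}\Big(\int W_{a,u}^2\,d(\mu_++\mu_-)\Big)^{1/2}\le\frac12\sqrt{\mathbb EW_{a,u}^2}.
$$

Summing over the $d'n$ groups and applying Cauchy–Schwarz once more bounds the left side of (11) by $\frac12d'Bn^{3/2}$. Therefore

$$
16(r+1)t\ge\Big(\frac1{\sqrt3}-\frac12\Big)d'B\sqrt n .
$$

Since $r+1\le\log_2(2N)$, Eq. (10) completes the proof. ∎
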